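\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{ass}[theorem]{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gh}{\widehat{g}_N}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Worst-Case Time of Optimal Stepsize Control for Policy Gradient
with Isotropic Gaussian Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Worst-Case Time of Optimal Stepsize Control}
\institute{}
\maketitle

\begin{abstract}
The step size of a policy gradient method can be chosen by an outer agent that
observes the policy parameters, the sampled gradient and the context of the
task, as in the meta-MDP of Sabbioni, Corda and Restelli. No learning algorithm
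can outperform the optimal agent of this kind. In this paper, we determine, up
to constants in the exponent, the worst-case expected number of updates that the
optimal agent needs to come within a fixed accuracy of the return of a target
policy, such as a global optimum. We consider $m\ge3$ parameters, isotropic
Gaussian exploration, REINFORCE estimates from $N$ episodes, bounded returns
with non-degenerate noise, and arbitrary nonnegative step sizes. Apart from a
factor $m\log D$, where $D\ge2000(m+N)$ bounds the initial distance, the answer
is $e^{\Theta(\Lambda)}$. The exponent has three regimes: $\Lambda=N$ up to
$N=m^{1/2}$, then $\Lambda=N^{1/2}m^{1/4}$ up to $N=m^{3/2}$, and
$\Lambda=m\log(eN/m^{3/2})$ beyond. The upper bound needs no concavity. The
lower bound holds on Lipschitz tasks that the agent knows exactly, so a larger
batch can make the best controller exponentially slower. Finally, we give tasks
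on which, at constant batch size, hiding either the context or the sampled
gradient raises the time from $O(m\log m)$ to $\Omega(2^m)$.
\end{abstract}

\section{Introduction}
Policy gradient methods in Reinforcement Learning (RL) repeat two operations:
they estimate an ascent direction from a batch of episodes, and they move some
distance along it. The distance is a single number, but it often decides whether
training succeeds. Sabbioni, Corda and Restelli \cite{scr} proposed to learn it.
They group related tasks in a Contextual Markov Decision Process (CMDP,
\cite{hallak}) and define an outer problem, the meta-MDP, whose action is the
step size of a normalized natural gradient update. They motivate it with a
two-dimensional example, where a planned step passes a local maximum and the
next one reaches the global maximum. Their theory shows that the return and its
gradient are Lipschitz in the context. It leaves open how much could be gained
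by solving the meta-MDP exactly.

The answer depends on one detail of their design. The meta-state contains both
the context and the \emph{sampled} gradient. An optimal agent thus knows where
the good policies are, and it sees the direction on offer before it chooses a
length. It can wait for the sampling noise to point where it wants to go. A
small batch offers many directions, while a large one offers little besides the
true gradient.

We measure this effect for isotropic Gaussian exploration, bounded noisy returns
and unrestricted nonnegative step sizes (Section~\ref{sec:pre}). Our main
contribution is to determine the order of the logarithm of the optimal
worst-case time, at fixed accuracy and large initial distance, for every
dimension $m\ge3$ and every batch size $N$ (Section~\ref{sec:main}). There are
two transitions, at $N=m^{1/2}$ and $N=m^{3/2}$, and between them the exponent
is $N^{1/2}m^{1/4}$. We first build a Lipschitz CMDP on which no step size rule
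is faster (Section~\ref{sec:lower}). We then show that, on every task of the
class, some rule attains this exponent up to a constant factor
(Section~\ref{sec:upper}). Lastly, we prove that each of the two features,
context and sampled gradient, can be worth an exponential factor
(Section~\ref{sec:features}). All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}
The meta-MDP, its features and its update rule come from \cite{scr}, which
evaluates a learned controller experimentally. Lower bounds that hold for all
step sizes are known for policy mirror descent with exact values in tabular
problems \cite{johnson}. The number of samples needed to calibrate one natural
gradient step under a Kullback--Leibler budget is determined in
\cite{bhattacharjee}. In both works the direction is exact, so the step size
cannot select among noisy directions.

The closest positive results belong to iterative machine teaching. Liu et al.\
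\cite{liu} let a teacher who knows the target rescale stochastic gradients, and
prove geometric convergence under convexity assumptions. Our rule for small
batches is their greedy rule, which minimizes the distance to the target. It is
also a case of Random Pursuit \cite{stich} when directions are uniform.
Shumailov et al.\ \cite{shumailov} steer nonconvex training by reordering the
data, a control that our agent does not have.

The closest negative result is due to J\"agersk\"upper \cite{jaeger}: with
uniformly random directions, halving the distance to a point takes $\Omega(m)$
steps, whatever their lengths. The term $m\log D$ in our lower bound adapts that
result. For a \emph{fixed} step size, diffusion approximations predict escape
times from local optima that are exponential in the batch size \cite{xie}. We
know of no earlier bound on the joint dependence on $m$ and $N$ when the step
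size is controlled optimally. The shrinking Gaussian clouds in our upper bound
recall graduated optimization \cite{hazan}, but here the exploration variance is
fixed and the clouds serve only to plan a route.

\section{Preliminaries}\label{sec:pre}
Throughout, $m\ge3$, $\nu$ is the standard Gaussian measure on $\R^m$, and
$Z\sim\nu$.

\vspace{0.15cm}
\textit{Tasks and policies.}
In an episode, the policy with parameter $\theta\in\R^m$ draws $a=\theta+\xi$
with $\xi\sim\nu$. The task with context $\omega$ then produces a return
$G\in[-1,1]$ with law $P_\omega(\cdot|a)$. We write
\[
R_\omega(a)=\E[G|a],\qquad j_\omega(\theta)=\E\,R_\omega(\theta+\xi),
\]
and omit $\omega$ when it is fixed. The vector $a$ may be the action in a
one-step MDP, which is the one-state case of the linear Gaussian policies in
\cite{scr}. It may also be the action sequence of an open-loop policy in any
finite-horizon MDP, or the weight vector of any policy under parameter-based
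exploration \cite{sehnke}. Other fixed exploration variances reduce to this one
by scaling. A constant baseline can be included in $G$.

\begin{ass}\label{ass:noise}
Let $\kappa\in(0,1]$. A task is called $\kappa$-noisy if there is a probability
measure $Q$ on $[-1,1]$ such that $\int g^2\,Q(dg)\ge\kappa$ and
\[
\kappa\,Q\le P(\cdot|a)\le\kappa^{-1}Q\qquad\text{for all }a\in\R^m.
\]
\end{ass}
For example, a task with returns $\pm1$ whose success probability is any
measurable function from $\R^m$ to $[1/4,3/4]$ is $\frac12$-noisy.

\vspace{0.15cm}
\textit{Meta-MDP.}
The Fisher matrix is the identity, so the REINFORCE estimate \cite{williams}
from $N$ fresh episodes also estimates the natural gradient. The normalized
update of \cite{scr} is
\[
\gh(\theta_t)=\frac1N\sum_{i=1}^NG_i\xi_i,\qquad
\theta_{t+1}=\theta_t+h_t\frac{\gh(\theta_t)}{\|\gh(\theta_t)\|},\qquad
h_t\in[0,\infty),
\]
with no move if $\gh(\theta_t)=0$. A \emph{meta-policy} chooses $h_t$ after
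observing the meta-state $x_t=\langle\theta_t,\gh(\theta_t),\omega\rangle$. It
may be randomized and may use the past. An update with $h_t=0$ consumes a batch
and is counted. The meta reward is $j(\theta_{t+1})-j(\theta_t)$, so the
undiscounted meta return over $T$ updates is $j(\theta_T)-j(\theta_0)$. Since
$x_t$ is a Markov state, memory does not increase its optimal expectation
\cite{strauch}.

\section{Optimal Time in the Meta-MDP}\label{sec:main}
We measure a meta-policy by how soon it matches a target parameter $\tc$. The
target is arbitrary; the case of interest is a global maximizer of $j$.

\begin{definition}
Let $\tau=\inf\{t:j(\theta_t)>j(\tc)-\eps\}$. The optimal worst-case time is
\[
\mathcal T(m,N,D)=\sup\ \inf\ \E\tau ,
\]
where the supremum is over $\kappa$-noisy tasks and pairs with
$\|\theta_0-\tc\|\le D$, and the infimum is over meta-policies.
\end{definition}
The infimum is inside because the meta-policy observes the context. The time
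$\tau$ controls the meta return in both directions. Every meta-policy has
$\E j(\theta_T)\le j(\tc)-\eps+2\Prob(\tau\le T)$, and one that stops moving at
$\tau$ has $\E j(\theta_T)\ge j(\tc)-\eps-2\E\tau/T$.

Put $\zeta=N/m^{3/2}$ and
\[
\Lambda=\Lambda(m,N)=
\begin{cases}
N, & 1\le N\le m^{1/2},\\
N^{1/2}m^{1/4}, & m^{1/2}\le N\le m^{3/2},\\
m\log(e\zeta), & N\ge m^{3/2}.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $\kappa\in(0,1/2]$ and $\eps\in(0,3/8]$. There are $c,C>0$, depending only
on $\kappa$ and $\eps$, such that for all $m\ge3$, $N\ge1$ and
$D\ge2000(m+N)$,
\[
c\,\bigl(e^{c\Lambda}+m\log D\bigr)\le\mathcal T(m,N,D)\le e^{C\Lambda}\,m\log D .
\]
If moreover $\zeta\ge C$, then
\[
\Bigl(\frac{c\,\zeta}{\log^3\zeta}\Bigr)^{(m-1)/2}\le\mathcal T(m,N,D)
\le e^{Cm}\bigl(\zeta^{(m-1)/2}+\zeta\log D\bigr).
\]
\end{theorem}
This combines Theorems~\ref{thm:lower} and~\ref{thm:upper} below. With a
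constant batch size, the optimal worst-case time is $\Theta(m\log D)$, however
many local maxima the task has. If $D$ is polynomial in $m$ and $N$, the time is
polynomial in $m$ exactly when $N=O(\log m)$, and for fixed $m$ it is
$N^{(m-1)/2}$ up to powers of $\log N$.

\section{Lower Bound on Lipschitz Contexts}\label{sec:lower}
In the hard tasks the context is a goal position. The return has a peak at the
goal, surrounded by a shell on which the gradient points outwards.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all
$m\ge3$ and $N\ge1$ there is a CMDP with contexts $\omega\in\R^m$ and
$\frac12$-noisy tasks, in which $R_\omega(a)$ is $\frac32$-Lipschitz in $a$ and
in $\omega$, and $j_\omega$ is maximal at $\tc=\omega$. If $\eps\le3/8$ and
$\|\theta_0-\omega\|=D\ge2000(m+N)$, every meta-policy satisfies
\[
\Prob(\tau\le T)\le3Te^{-c\Lambda}\ \text{ for all }T,\qquad
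\E\tau\ge c\,(e^{c\Lambda}+m\log D).
\]
If $\zeta\ge C$, then also $\E\tau\ge(c\zeta/\log^3\zeta)^{(m-1)/2}$.
\end{theorem}
The middle exponent has a simple origin. At a distance $r\in[m^{1/4},m^{1/2}]$
from the goal, $\|a-\omega\|^2$ has mean $m+r^2$ and fluctuates by about
$\sqrt m$. A radial return can therefore change by a constant over a width
$w\approx\sqrt m/r$. To walk across such a shell, the agent needs an estimate
that opposes the gradient, and waits $e^{\Omega(N/w^2)}$ updates for it. To jump
across, it needs a well-aimed estimate, and waits $e^{\Omega(mw/r)}$ updates.
The two exponents balance at $N^{1/2}m^{1/4}$.

\section{Steering on Arbitrary Noisy Tasks}\label{sec:upper}
A general task has no symmetry and may contain many obstacles. The next result
shows that this changes the exponent by at most a constant factor.

\begin{theorem}\label{thm:upper}
Let the task be $\kappa$-noisy, $\eps\in(0,1]$, $D\ge2$ and
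$\|\theta_0-\tc\|\le D$. There is a meta-policy with
\[
\E\tau\le e^{C\Lambda}\,m\log D,
\]
where $C$ depends only on $\kappa$ and $\eps$. If $\zeta\ge1$, there is one with
$\E\tau\le e^{Cm}(\zeta^{(m-1)/2}+\zeta\log D)$.
\end{theorem}
The proof starts from a dimension-free comparison between the direction of $\gh$
and a uniform direction. It lets the agent jump, after a wait of
$e^{O(\Lambda)}$, from any point where $\|\nabla j\|^2=O(\Lambda/N)$. In the
middle regime a jump covers only a small part of the way, so it must also land
where another jump is possible. We plan backwards from the target through a
sequence of Gaussian clouds of growing variance. Far from the target, the agent
can climb to a point of small gradient and undo the detour in its next jump.
Near the target a detour costs too much, so we centre each cloud where most of
its points already have a small gradient. A potential function shows that moving
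the centres consumes at most a fraction of the growth in variance.

\section{Meta-Space Features}\label{sec:features}
In the experiments of \cite{scr}, removing the context from the meta-state
generally costs little. In the worst case, both the context and the sampled
gradient are needed. Call a meta-policy \emph{context-blind} if it sees all
parameters, actions and returns, but not $\omega$. Call it \emph{gradient-blind}
if it sees $\omega$ and all earlier batches, but fixes $h_t$ before the batch at
$\theta_t$ is drawn.

\begin{proposition}\label{prop:blind}
For every $m\ge3$ there are a CMDP with $\frac12$-noisy Lipschitz tasks, a
context distribution and an initial parameter for which the following holds,
with $\tc=\omega$ and $\eps=1/4$. Some meta-policy has
$\E\tau\le e^{CN}m\log m$, with $C$ absolute. Every context-blind meta-policy
and every gradient-blind meta-policy has $\Prob(\tau\le T)\le5NT\,2^{-m}$ for
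all $T\ge1$.
\end{proposition}

\section{Discussion, Limitations and Future Work}
We have determined the worst-case exponent of optimal step size control for
isotropic Gaussian exploration with bounded noisy returns. An agent that sees
the context and the sampled gradient can use the step size to pass its knowledge
of the task to the learner, and the batch size limits how fast it can do so. The
lower bound applies to any algorithm for this meta-MDP, including Fitted
Q-Iteration with unlimited data. Lipschitz continuity in the context does not
prevent it.

The upper bound concerns the existence of a meta-policy. We do not show that it
can be computed or learned efficiently, and it uses long steps, whereas the
experiments in \cite{scr} cap the step size. The lower bounds remain valid under
any cap. They are proved for the estimator of Section~\ref{sec:pre} and for
nonnegative steps, and do not cover adaptive baselines. Natural next questions
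are the constants in the exponent, the dependence on $\eps$, and upper bounds
for noiseless returns or for policies whose Fisher matrix varies with $\theta$.

\subsection*{Ethical Statement}
This work is theoretical and uses no data. It suggests that whoever sets the
step sizes of a small-batch training run may influence its outcome more than is
usually assumed.

\appendix
\section{Proofs}\label{app:proofs}
The constants $c,C>0$ may change from line to line. They are absolute in
Appendix~\ref{app:lower} and depend only on $\kappa$ and $\eps$ afterwards. We
write $S=\sqrt N\,\gh(\theta)$, so that $\E S=\sqrt N\,\nabla j(\theta)$.

\subsection{The lower bound}\label{app:lower}
Take radii $r_1<r_2$, put $\Delta=r_2-r_1$ and $w=5(1+\sqrt m/r_1)$, and assume
\begin{equation}\label{eq:radii}
\Delta\ge w,\qquad r_1^2\ge1000\sqrt m\,\log(er_2/r_1).
\end{equation}
The bound $r_1^2\ge1000\sqrt m$ gives $w\le r_1/2$. Put $p=r_1-w$ and
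$q=r_2+w$, so that $p^2>8\sqrt m$ and $3w\le q-p\le3\Delta$. Define
\[
\varphi(y)=
\begin{cases}
\frac12, & y\le4\sqrt m,\\
\frac32-\frac{y}{4\sqrt m}, & 4\sqrt m\le y\le8\sqrt m,\\
-\frac12, & 8\sqrt m\le y\le p^2,\\
-\frac12+\frac{\sqrt y-p}{2(q-p)}, & p^2\le y\le q^2,\\
0, & y\ge q^2.
\end{cases}
\]
The task $\omega$ has returns $G=\pm1$ with mean
$R_\omega(a)=\varphi(\|a-\omega\|^2-m)$, so it is $\frac12$-noisy. The gradient
of $R_\omega$ has norm $2\sqrt{m+y}\,|\varphi'(y)|$, where
$y=\|a-\omega\|^2-m$. This is at most $3/2$ on the decreasing piece and at most
$(1+\sqrt m/p)/(6w)<1$ on the increasing piece, which proves the Lipschitz
claims. From now on $\omega=0$, and we write $j(r)$ for the expected return at
$\|\theta\|=r$.

\begin{lemma}[Shape of the return]\label{lem:shape}
The function $j$ is maximal at $0$, and $j(0)\ge3/8$. On $[r_1,r_2]$ we have
$j'\ge1/(48\Delta)$. On $[r_1,\infty)$ we have $j'\ge0$ and $j\le0$.
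\end{lemma}
\begin{proof}
By Chebyshev's inequality,
$j(0)\ge\frac12-\Prob(\chi^2_m-m>4\sqrt m)\ge\frac38$.

Let $f_{n,u}$ be the density of the noncentral law $\chi_n^2(u)$. It is the
Poisson$(u/2)$ mixture of the central densities $f_{n+2k}$. Differentiating the
weights and using $f_{n+2}'=(f_n-f_{n+2})/2$ gives
$\partial_uf_{m,u}=(f_{m+2,u}-f_{m,u})/2=-f'_{m+2,u}$. Integration by parts
yields
\begin{equation}\label{eq:deriv}
j'(r)=2r\,\E\varphi'(Y_r),\qquad Y_r\sim\chi^2_{m+2}(r^2)-m .
\end{equation}

Let $r\in[r_1,r_2]$. We have
$\E(Y_r-r^2)^2=2m+8+4r^2\le5(m+r^2)\le r^2w^2/5$. Hence $|Y_r-r^2|\le rw$ with
probability at least $1/2$. On this event
$\sqrt{Y_r}\in[r-w,r+w]\subseteq[p,q]$ and $\sqrt{Y_r}\le2r$, so
$\varphi'(Y_r)\ge1/(24r\Delta)$. The increasing piece thus contributes at least
$1/(24\Delta)$ to \eqref{eq:deriv}.

For the decreasing piece, note that for $\lambda\ge0$
\[
\log\E e^{-\lambda\chi_n^2(u)}
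=-\frac n2\log(1+2\lambda)-\frac{\lambda u}{1+2\lambda}
\le-\lambda(n+u)+\lambda^2(n+2u).
\]
Put $z=r^2/\sqrt m\ge1000$. Since $\E Y_r-8\sqrt m\ge r^2/2$, Chernoff's bound
gives
\[
\Prob(Y_r\le8\sqrt m)\le\exp\Bigl(-\frac{r^4}{32(m+r^2)}\Bigr)\le e^{-z/64}.
\]
The negative contribution to \eqref{eq:deriv} therefore has size at most
\[
\frac z{2r}\,e^{-z/64}\le\frac{24}{r_1}\,e^{-z/128}
\le\frac{24\,e^{-7.8}}{r_2}\le\frac1{48\Delta},
\]
where we used $ze^{-z/128}\le48$ and \eqref{eq:radii}. This proves the bound on
$[r_1,r_2]$.

For $r'>r$, the likelihood ratio $\ell$ of $Y_{r'}$ to $Y_r$ is nondecreasing,
a classical property of the noncentral chi-square family \cite{karlin}. Since
$\varphi'\le0$ below $p^2$ and $\varphi'\ge0$ above, we get
$\E\varphi'(Y_{r'})\ge\ell(p^2)\,\E\varphi'(Y_r)$. So once $j'$ is nonnegative
at some $r>0$, it stays nonnegative. As $j(r)\to0$ for $r\to\infty$, the
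remaining claims follow. \qed
\end{proof}

\begin{lemma}[Law of the estimate]\label{lem:law}
Let $\|\theta\|=r>0$. Put $S_1=\langle S,\theta\rangle/r$ and let $S_\perp$ be
the component of $S$ orthogonal to $\theta$. Then
$\|S_\perp\|^2\sim\chi^2_{m-1}$, and
$\Prob(S_1\le\sqrt Nj'(r)-t)\le e^{-t^2/8}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Split $\xi$ in the same way. By radial symmetry, $(G,\xi_\perp)$ and
$(G,-\xi_\perp)$ have the same law. As $G=\pm1$, the vector $G\xi_\perp$ is
standard Gaussian, and so is $S_\perp$. The variable $X=G\xi_1$ has mean $j'(r)$
and $|X|=|\xi_1|$. With an independent copy $X'$, convexity gives
\[
\E e^{\lambda(X-\E X)}\le\E\cosh(\lambda(X-X'))\le\E\cosh(2\lambda X)
=e^{2\lambda^2}
\]
for all real $\lambda$. Chernoff's bound concludes. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\tau'$ be the first time with $\|\theta_t\|<r_1$. By
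Lemma~\ref{lem:shape}, $\tau'\le\tau$. Put
$V=\min(S_1,0)^2/\|S_\perp\|^2$. Minimizing the norm along the ray shows that,
for every step size,
\begin{equation}\label{eq:ray}
\|\theta_{t+1}\|^2\ge\|\theta_t\|^2/(1+V).
\end{equation}
To enter the ball of radius $r_1$ from $\|\theta_t\|\in[r_1,r_2]$, one needs
$S_1<0$. To enter it from $\|\theta_t\|\ge r_2$, one needs $V>1/\vartheta$,
where $\vartheta=r_1^2/(r_2^2-r_1^2)$. For any $s>0$, the latter implies
$S_1\le-\sqrt s$ or $\|S_\perp\|^2\le s\vartheta$. Use the two lemmas and the
Chernoff bound $\Prob(\chi_n^2\le\alpha n)\le(e\alpha)^{n/2}$. Given the past,
each update before $\tau'$ enters the ball with probability at most
\[
\delta=\exp\Bigl(-\frac N{C_1\Delta^2}\Bigr)+e^{-s/8}
+\Bigl(\frac{es\vartheta}{m-1}\Bigr)^{(m-1)/2},\qquad C_1=8\cdot48^2 .
\]
If $D\ge r_1$, it follows that $\Prob(\tau\le T)\le T\delta$ and
$\E\tau\ge1/\delta$. We choose the radii in two cases, separated by a large
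absolute constant $\zeta_0$.

\vspace{0.1cm}
\textit{Case $\zeta\ge\zeta_0$.}
Put $\lambda=\log\zeta$ and take
\[
r_1^2=1000\sqrt m\,\lambda,\qquad\Delta^2=\frac N{C_1m\lambda},\qquad
s=8m\lambda .
\]
Then $\Delta^2/r_1^2=\zeta/(1000C_1\lambda^2)$. For large $\zeta_0$ this gives
$\Delta\ge r_1\ge w$ and $\log(er_2/r_1)\le\lambda$, so \eqref{eq:radii} holds.
As $\vartheta\le r_1^2/\Delta^2$, we obtain
$\delta\le(C\lambda^3/\zeta)^{(m-1)/2}$. This is the last claim of the theorem.
For large $\zeta_0$ it also gives $\delta\le e^{-\Lambda/6}$.

\vspace{0.1cm}
\textit{Case $\zeta<\zeta_0$.}
Let $L$ be the point of $[\sqrt m,m]$ nearest to $N^{1/2}m^{1/4}$, and take
\[
r_1^2=2000\,m^{3/2}/L,\qquad\Delta=w,\qquad s=\frac{m-1}{e^2\vartheta}.
\]
Then $2000\sqrt m\le r_1^2\le2000m$ and $r_2/r_1\le3/2$, so \eqref{eq:radii}
holds. Moreover $\Delta^2\le Cm/r_1^2\le CL/\sqrt m$ and
$\vartheta\le r_1/(2w)\le200m/L$. Hence
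\[
\delta\le e^{-cN\sqrt m/L}+e^{-cL}+e^{-(m-1)/2}.
\]
In each of the three regimes, both $N\sqrt m/L$ and $L$ are at least
$\min(\Lambda,m)$. Since $\zeta<\zeta_0$, we have $\min(\Lambda,m)\ge c\Lambda$,
and so $\delta\le3e^{-c\Lambda}$.

\vspace{0.1cm}
\textit{The term $m\log D$.}
In both cases $r_1^2\le2000(m+N)\le D$. Before $\tau'$ we have $j'\ge0$, so
$\E\min(S_1,0)^4\le C$ by Lemma~\ref{lem:law}. We claim that
$\E\log(1+V)\le C/m$. For $m\ge6$, this follows from Cauchy--Schwarz and
$\E\|S_\perp\|^{-4}=1/((m-3)(m-5))$. For $m\le5$, it follows from
$\log(1+a/b)\le\log(1+a)+\log(1+1/b)$. If $\E\tau'<\infty$, summing the
logarithm of \eqref{eq:ray} over $t<\tau'$ gives
\[
\log D\le\log(D^2/r_1^2)\le\E\sum_{t<\tau'}\log(1+V_t)\le\frac Cm\,\E\tau' .
\]
Thus $\E\tau\ge cm\log D$, which completes the proof. \qed
\end{proof}

\subsection{Tools for the upper bound}
We use four facts about the Gaussian measure.
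\begin{enumerate}
\item[(G1)] \textit{Poincar\'e inequality.} For Lipschitz $f$,
$\Var f(Z)\le\E\|\nabla f(Z)\|^2$.
\item[(G2)] \textit{Transport inequality} \cite{talagrand}. If the law of $X$
has relative entropy $H$ with respect to $\nu$, some coupling has
$\E\|X-Z\|^2\le2H$. In particular $H\le\log M$ if the density with respect to
$\nu$ is at most $M$. The coupling can be chosen measurably in a parameter
\cite[Cor.~5.22]{villani}.
\item[(G3)] \textit{Reverse hypercontractivity} \cite{borell}. Let $X,Y\sim\nu$
be jointly Gaussian with $\E XY^\top=\varrho I$, where $0\le\varrho\le1-p$ and
$p\in(0,1)$. Then $\E f(X)g(Y)\ge\|f\|_p\|g\|_p$ for $f,g\ge0$. If $f$ and $g$
take values in $[0,1]$, this is at least $(\E f(X)\,\E g(Y))^{1/p}$.
\item[(G4)] \textit{Shifts.} By Cauchy--Schwarz applied to the likelihood ratio,
$\nu(A+u)\ge e^{-\|u\|^2}\nu(A)^2$ for every Borel set $A$ and $u\in\R^m$.
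\end{enumerate}

\begin{lemma}[Smoothness]\label{lem:smooth}
Put $J(\mu,v)=\E j(\mu+\sqrt vZ)$ for $v\ge0$. Then $|J|\le1$,
$\|\nabla j\|\le1$, $\|\nabla^2j\|_F\le\sqrt2$, $|\partial_vJ|\le\sqrt m$, and
\[
\E\|\nabla j(\mu+\sqrt vZ)\|^2\le\|\nabla_\mu J(\mu,v)\|^2+2v .
\]
\end{lemma}
\begin{proof}
We have $\nabla j=\E[R(\theta+\xi)\xi]$ and
$\nabla^2j=\E[R(\theta+\xi)(\xi\xi^\top-I)]$. The bounds on their norms follow
from $|R|\le1$, Cauchy--Schwarz, and $\Var(\xi^\top M\xi)=2\|M\|_F^2$ for
symmetric $M$. By the heat equation,
$\partial_vJ=\frac12\E\operatorname{tr}\nabla^2j(\mu+\sqrt vZ)$, and the trace
is at most $\sqrt{2m}$ in absolute value. For the last claim, apply (G1) to each
coordinate of $\nabla j$ and sum. \qed
\end{proof}

The next lemma is the only place where Assumption~\ref{ass:noise} is used. A
\emph{cone} is a Borel set that is invariant under multiplication by positive
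scalars.

\begin{lemma}[Available directions]\label{lem:cone}
Let $K=N\|\nabla j(\theta)\|^2$. For every cone $A$,
\[
\text{(a)}\ \ \Prob(S\in A)\ge e^{-C(1+K)}\nu(A)^C,\qquad
\text{(b)}\ \ \Prob(S\in A)\ge e^{-C(m+K)}\nu(A).
\]
\end{lemma}
\begin{proof}
Write $P(\cdot|a)=\frac\kappa2Q+(1-\frac\kappa2)P'(\cdot|a)$, where
$\frac\kappa2Q\le P'(\cdot|a)\le\frac2\kappa Q$. In episode $i$, toss a coin
$B_i$ independent of $\xi_i$, with $\Prob(B_i=1)=\kappa/2$. Draw $G_i$ from $Q$
if $B_i=1$ and from $P'$ if $B_i=0$. Given $(B_i,G_i)$, the law of $\xi_i$ is
$\nu$ in the first case. In the second, it has density at most $4/\kappa^2$ with
respect to $\nu$.

By (G2) there are vectors $Z_i$, with law $\nu$ given $(B_i,G_i)$, such that
$\E\|\xi_i-Z_i\|^2\le C$ and $Z_i=\xi_i$ when $B_i=1$. We take the quadruples
$(B_i,G_i,\xi_i,Z_i)$ to be i.i.d. Put
\[
W=\frac1{\sqrt N}\sum_iG_i(\xi_i-Z_i),\qquad
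\sigma_b^2=\frac1N\sum_{i:B_i=b}G_i^2\quad(b=0,1).
\]
The terms $G_i(\xi_i-Z_i)$ have mean $\nabla j(\theta)$, so
$\E\|W\|^2\le K+C$. Let $\mathcal G$ be generated by all the pairs $(B_i,G_i)$.
Grouping the terms $G_iZ_i$ by the value of $B_i$ gives
\[
S=\sigma_1X+\sigma_0Y+W,
\]
where, given $\mathcal G$, the vectors $X$ and $Y$ have law $\nu$ and $X$ is
independent of $(Y,W)$. If some $\sigma_b$ vanishes, we use an independent
Gaussian vector for that term. We have $\sigma_0^2+\sigma_1^2\le1$ and
$\E\sigma_1^2\ge\kappa^2/2$, so $\Prob(\sigma_1\ge\kappa/2)\ge\kappa^2/4$. By
Markov's inequality, the event
\[
\mathcal E=\{\sigma_1\ge\kappa/2,\ \|W\|^2\le C(1+K)\}
\]
has probability at least $p=\kappa^2/8$.

(a) Put $S'=\sigma_1X+\sigma_0Y$. Condition on $(\mathcal G,Y,W)$ and apply (G4)
to $X$ with the shift $W/\sigma_1$. With Jensen's inequality, this gives
\[
\Prob(S\in A)\ge e^{-C(1+K)}\,\Prob(S'\in A,\ \mathcal E)^2 .
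\]
Now condition on $\mathcal G$, with $\sigma_1\ge\kappa/2$. The standard Gaussian
vectors $S'/(\sigma_0^2+\sigma_1^2)^{1/2}$ and $Y$ have correlation at most
$(1-\kappa^2/4)^{1/2}\le1-p$. Apply (G3) with $f=1_A$ and
$g(Y)=\Prob(\mathcal E|\mathcal G,Y)$. Since $A$ is a cone and $X$ is
independent of $(Y,W)$,
\[
\Prob(S'\in A,\ \mathcal E\,|\,\mathcal G)\ge
\bigl(\nu(A)\,\Prob(\mathcal E|\mathcal G)\bigr)^{1/p}.
\]
Both sides vanish when $\sigma_1<\kappa/2$. By Jensen's inequality,
$\Prob(S'\in A,\mathcal E)\ge(p\,\nu(A))^{1/p}$, which proves (a).

(b) Add to $\mathcal E$ the condition $\|Y\|^2\le Cm$, with $C$ so large that
the probability stays at least $p/2$. On this event $S/\sigma_1=X+u$, where $u$
is determined by $(\mathcal G,Y,W)$ and $\|u\|^2\le C(m+K)$. The conditional
density of $X+u$ at $x$ is at least $(2\pi)^{-m/2}e^{-\|x\|^2-\|u\|^2}$. The
integral of this function over the cone $A$ is $2^{-m/2}e^{-\|u\|^2}\nu(A)$.
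\qed
\end{proof}

For an open set $U$, let $A(\theta,U)$ be the cone of all $x\ne0$ such that
$\theta+hx\in U$ for some $h>0$. To \emph{wait for $U$} means to play $h_t=0$
until $S\in A(\theta,U)$, and then to play the first step size, in a fixed
enumeration of the positive rationals, that lands in $U$. This takes
$1/\Prob(S\in A(\theta,U))$ updates in expectation.

\begin{lemma}[Jump]\label{lem:jump}
Let $U$ be open, $y\in\R^m$, $\eta>0$ and $L\ge1$. Suppose that
\[
\Prob(y+\eta Z\in U)\ge\tfrac14,\qquad\|y-\theta\|^2\le L\eta^2,\qquad
N\|\nabla j(\theta)\|^2\le L .
\]
Then waiting for $U$ at $\theta$ takes at most $e^{CL}$ updates in expectation.
\end{lemma}
\begin{proof}
Up to the origin, $A(\theta,U)$ contains $(U-\theta)/\eta$. By (G4), this set
has Gaussian measure at least $e^{-L}/16$. Apply Lemma~\ref{lem:cone}(a). \qed
\end{proof}

\begin{lemma}[Climb]\label{lem:climb}
Let $0<\rho\le1$ and $M=1+m/(N\rho^2)$. From any $\theta$, some meta-policy
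reaches a point $\theta'$ with $\|\nabla j(\theta')\|\le\rho$ and
$\|\theta'-\theta\|\le8/\rho$, in at most $32M/\rho^2$ updates in expectation.
\end{lemma}
\begin{proof}
Put $\Phi(y)=j(y)-\rho^2\|y-\theta\|^2/32$ and $\alpha=1/(4M)$. At a point $y$
with $g=\|\nabla j(y)\|>\rho$, move to $y+\alpha\gh(y)$ if this increases
$\Phi$, and stay otherwise. Since $\Phi$ never decreases and $|j|\le1$, we
always have $\|y-\theta\|\le8/\rho$. The gradient of the penalty then has norm
at most $\rho/2$, so $\langle\nabla\Phi(y),\nabla j(y)\rangle\ge g^2/2$. The
Hessian of $\Phi$ has operator norm at most $2$, and
$\E\|\gh(y)\|^2\le g^2+m/N\le Mg^2$. The expected increase of $\Phi$ is
therefore at least
\[
\alpha g^2/2-\alpha^2Mg^2\ge\rho^2/(16M).
\]
The total increase is at most $2$, which bounds the expected number of updates.
\qed
\end{proof}

\subsection{The upper bound}
We now prove Theorem~\ref{thm:upper}. Put
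\[
U_0=\{\theta:j(\theta)>j(\tc)-\eps\},\qquad v_0=\frac{\eps^2}{16\sqrt m}.
\]
By Lemma~\ref{lem:smooth} and (G1), the variable $j(\tc+\sqrt{v_0}Z)$ has mean
within $\eps/2$ of $j(\tc)$ and variance at most $\eps^2/16$. Chebyshev's
inequality gives
\begin{equation}\label{eq:target}
\Prob(\tc+\sqrt{v_0}Z\in U_0)\ge3/4 .
\end{equation}

\subsubsection{Small batches: $N\le m^{1/2}$.}
Let $u$ be the unit vector from the current point towards $\tc$, and let
$A=\{x:\langle x,u\rangle>\|x\|/(2\sqrt m)\}$. By Chebyshev's inequality,
\[
\nu(A)\ge\Prob(\langle Z,u\rangle>1)-\Prob(\|Z\|^2>4m)\ge0.15-\frac2{9m}\ge0.07 .
\]
Stay until $S\in A$, then move to the point of the ray nearest to $\tc$. As
$\|\nabla j\|\le1$, Lemma~\ref{lem:cone}(a) bounds the expected wait by
$e^{CN}$. Each move multiplies the squared distance by at most $1-1/(4m)$. After
$Cm\log D$ moves the distance is below $\eps$, so the point is in $U_0$. Thus
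\begin{equation}\label{eq:small}
\E\tau\le e^{CN}m\log D .
\end{equation}
This argument is valid for every $N$.

\subsubsection{Intermediate batches: $m^{1/2}\le N\le m^{3/2}$.}
Here $\sqrt m\le\Lambda\le m$. Put
\[
\rho^2=\frac\Lambda N=\frac{\sqrt m}\Lambda\in[m^{-1/2},1],\qquad
\beta=\frac\Lambda{4m}\le\frac14,\qquad b=\frac{v_0}8 .
\]
With this $\rho$, a climb takes at most $64m$ updates in expectation.

\vspace{0.1cm}
\textit{Step 1: the clouds.}
We define Gaussian laws $\mathcal N(\mu_k,v_kI)$, starting from $\mu_0=\tc$ and
$v_0$. Call $k$ \emph{inner} if $v_k\le\rho^2$, and \emph{outer} otherwise. For
outer $k$, put $\mu_{k+1}=\mu_k$. For inner $k$, let $\mu_{k+1}$ maximize
\[
F_k(\mu)=J\bigl(\mu,\ (1+\beta)v_k-b\rho^2\|\mu-\mu_k\|^2\bigr)
-\rho^2\|\mu-\mu_k\|^2
\]
over the ball $\|\mu-\mu_k\|\le2/\rho$. In both cases put
\[
d_k=\|\mu_{k+1}-\mu_k\|,\qquad v_{k+1}=(1+\beta)v_k-b\rho^2d_k^2 .
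\]
An outer index is followed only by outer indices.

We show by induction that $v_k\ge6b$. This makes the variance in $F_k$ positive
on the whole ball. Let $\Psi_k=v_k+bJ(\mu_k,v_k)$. For inner $k$, the inequality
$F_k(\mu_{k+1})\ge F_k(\mu_k)$, Lemma~\ref{lem:smooth} and $b\sqrt m\le1/2$ give
\begin{equation}\label{eq:potential}
\begin{aligned}
\Psi_{k+1}&=(1+\beta)v_k+bF_k(\mu_{k+1})\\
&\ge(1+\beta)v_k+bJ(\mu_k,(1+\beta)v_k)\ \ge\ \Psi_k+\tfrac12\beta v_k .
\end{aligned}
\end{equation}
Hence $v_{k+1}\ge\Psi_0-b\ge v_0-2b=6b$. For outer $k$ the variance increases,
so the induction is complete.

For inner $k$, the inequality $F_k(\mu_{k+1})\ge F_k(\mu_k)\ge-1$ also gives
$\rho^2d_k^2\le2$. The maximizer is therefore interior, and the first-order
condition reads
$\nabla_\mu J=2\rho^2(1+b\,\partial_vJ)(\mu_{k+1}-\mu_k)$ at
$(\mu_{k+1},v_{k+1})$. Consequently
\begin{equation}\label{eq:flat}
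\|\nabla_\mu J(\mu_{k+1},v_{k+1})\|\le5\rho\qquad\text{for inner }k.
\end{equation}
For every $k$ we also have $v_{k+1}\ge v_k-2b\ge\frac23v_k$.

At inner indices $0\le\Psi_k\le2$, and each increment in \eqref{eq:potential} is
at least $3\beta b\ge c/m$. So there are at most $Cm$ inner indices, and all
centres lie within $Cm/\rho\le Cm^2$ of $\tc$. Let $n$ be the first index with
$v_n\ge D^2m^4$. At outer indices the variance grows by the factor
$1+\beta\ge1+1/(4\sqrt m)$, so $n\le Cm\log D$.

\vspace{0.1cm}
\textit{Step 2: the sets.}
We construct open sets $U_1,\dots,U_n$ such that
\begin{equation}\label{eq:half}
\Prob(\mu_k+\sqrt{v_k}Z\in U_k)\ge1/2
\end{equation}
and such that $U_k$ can be reached from every point of $U_{k+1}$ in
$64m+e^{C\Lambda}$ updates in expectation. For $k=0$, \eqref{eq:half} follows
from \eqref{eq:target}.

Given $U_k$, split its variance as $v_k=\widetilde v+\eta^2$, where
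\[
\eta^2=\beta v_k+b\rho^2d_k^2,\qquad
\widetilde v=v_{k+1}-2\beta v_k\ge v_k/6 .
\]
Define
\[
H=\bigl\{z:\Prob(\mu_k+\sqrt{\widetilde v}\,z+\eta Z\in U_k)>1/4\bigr\},
\qquad H'=\mu_k+\sqrt{\widetilde v}\,H .
\]
By \eqref{eq:half}, $\nu(H)\ge1/3$. The function $f=\dist(\cdot,H)$ is
$1$-Lipschitz and vanishes on $H$. So (G1) gives
$\frac13(\E f(Z))^2\le\Var f(Z)\le1$, and $\E f(Z)^2\le4$. For
$X=\mu_{k+1}+\sqrt{v_{k+1}}Z$, Minkowski's inequality yields
\[
\bigl(\E\dist(X,H')^2\bigr)^{1/2}\le
d_k+\bigl(\sqrt{v_{k+1}}-\sqrt{\widetilde v}\bigr)\sqrt m+2\sqrt{v_k}.
\]
Each of the three terms is at most $C\eta\sqrt\Lambda$, because
\begin{gather*}
d_k^2\le\frac{\eta^2}{b\rho^2}=\frac{128}{\eps^2}\Lambda\eta^2,\qquad
v_k\le\frac{\eta^2}\beta=\frac{4m}\Lambda\eta^2\le4\Lambda\eta^2,\\
m\bigl(\sqrt{v_{k+1}}-\sqrt{\widetilde v}\bigr)^2
\le\frac{m(2\beta v_k)^2}{v_{k+1}}\le6m\beta^2v_k\le\frac32\Lambda\eta^2 .
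\end{gather*}
By Markov's inequality there is a constant $C_2$, independent of $k$, such that
the open set $O=\{\theta:\dist(\theta,H')<C_2\eta\sqrt\Lambda\}$ has
$\Prob(X\in O)\ge3/4$.

If $k$ is inner, put $U_{k+1}=O\cap\{\|\nabla j\|<11\rho\}$.
Lemma~\ref{lem:smooth}, \eqref{eq:flat} and $v_{k+1}\le\frac54\rho^2$ give
$\E\|\nabla j(X)\|^2\le28\rho^2$. The gradient condition thus fails with
probability below $1/4$, and \eqref{eq:half} holds for $k+1$. At any
$\theta\in U_{k+1}$, Lemma~\ref{lem:jump} applies to $U_k$, with a nearby
$y\in H'$ and $L=C\Lambda$.

If $k$ is outer, put $U_{k+1}=O$. Now
$\Lambda\eta^2\ge\Lambda\beta\rho^2=1/(4\rho^2)$. From $\theta\in U_{k+1}$,
first climb. This moves the point by at most $8/\rho\le16\eta\sqrt\Lambda$ and
ends with $N\|\nabla j\|^2\le\Lambda$. Lemma~\ref{lem:jump} again applies to
$U_k$ with $L=C\Lambda$.

\vspace{0.1cm}
\textit{Step 3: the meta-policy.}
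From $\theta_0$, climb once. The resulting point is within
$D+Cm^2\le C\sqrt{v_n}$ of $\mu_n$. By \eqref{eq:half}, Lemma~\ref{lem:jump}
applies to $U_n$ with $y=\mu_n$, $\eta=\sqrt{v_n}$ and $L=C\Lambda$. Then visit
$U_{n-1},\dots,U_0$ in turn. Since $\Lambda\ge\sqrt m$,
\[
\E\tau\le(n+1)(64m+e^{C\Lambda})\le e^{C'\Lambda}\,m\log D .
\]

\subsubsection{Large batches: $N\ge m^{3/2}$.}
Put $\rho^2=m/N$. A climb takes at most $64N/m=64\sqrt m\,\zeta$ updates in
expectation, and ends with $N\|\nabla j\|^2\le m$.

Climb, and let $d$ be the resulting distance to $\tc$. If $d>32/\rho$, wait for
the open ball of radius $d/2$ about $\tc$ and climb again. Lemma~\ref{lem:jump}
bounds the expected wait by $e^{Cm}$, on taking $y=\tc$, $\eta=d/(4\sqrt m)$ and
$L=16m$. The new distance is at most $d/2+8/\rho\le3d/4$. The first distance is
at most $D+8/\rho$. So after at most $C\log D$ rounds we are at a point $\theta$
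with $\|\theta-\tc\|\le32/\rho$ and $N\|\nabla j(\theta)\|^2\le m$.

Now wait for $U_0$. Put $r=2\sqrt{mv_0}=\eps m^{1/4}/2\le1/\rho$, and let $U$ be
the part of $U_0$ within distance $r$ of $\tc$. By \eqref{eq:target} and
Markov's inequality, $\Prob(\tc+\sqrt{v_0}Z\in U)\ge1/2$. Hence $U$ has volume
at least $\frac12(2\pi v_0)^{m/2}$. Up to one point, $U$ lies in $\theta+A$,
where $A=A(\theta,U_0)$. It also lies in a spherical shell about $\theta$ of
thickness at most $2r$ and outer radius at most $33/\rho$. The unit sphere has
area at most $m(2\pi e/m)^{m/2}$, so
\[
\frac12\Bigl(\frac{2\pi r^2}{4m}\Bigr)^{m/2}\le
\nu(A)\cdot m\Bigl(\frac{2\pi e}m\Bigr)^{m/2}\cdot2r\,
\Bigl(\frac{33}\rho\Bigr)^{m-1}.
\]
Since $r\rho=\eps/(2\sqrt\zeta)$, this gives
$\nu(A)\ge e^{-Cm}\zeta^{-(m-1)/2}$. By Lemma~\ref{lem:cone}(b), the last wait
has expectation at most $e^{Cm}\zeta^{(m-1)/2}$. In total,
\[
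\E\tau\le e^{Cm}\bigl(\zeta^{(m-1)/2}+\zeta\log D\bigr)
\le e^{C'\Lambda}\,m\log D .
\]
This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Blind meta-policies}
\begin{proof}[of Proposition~\ref{prop:blind}]
Let $\theta_0=0$, and let $\omega$ be uniform on the sphere of radius
$12\sqrt m$. The returns are $\pm1$, with mean
\[
R_\omega(a)=\tfrac12\min\bigl\{1,\ \max\{0,\ 3-\|a-\omega\|/\sqrt m\}\bigr\}.
\]
The first claim is \eqref{eq:small} with $D=12\sqrt m$.

Let $B$ be the open ball of radius $6\sqrt m$ about $\omega$. Call an action
\emph{informative} if $\|a-\omega\|<3\sqrt m$. An action sampled at
$\theta\notin B$ is informative with probability at most
$\Prob(\|Z\|>3\sqrt m)\le e^{-2m}$. So $j_\omega\le1/8$ outside $B$, whereas
$j_\omega(\omega)\ge\frac12\Prob(\|Z\|\le2\sqrt m)\ge3/8$. Success therefore
requires entering $B$.

Couple the run with a \emph{null run} of the same meta-policy, in which all
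returns are independent fair signs, so that the two agree until the first
informative action. If $\tau\le T$, then within $T$ updates the null run enters
$B$ or samples an informative action.

Suppose the meta-policy is gradient-blind. In the null run, each direction is
uniform given $\omega$, the past and $h_t$. The function
$\|\theta-\omega\|^{2-m}$ is superharmonic, so its values along the null run
form a nonnegative supermartingale. By the maximal inequality, the null run ever
enters $B$ with probability at most $2^{2-m}$. Hence
$\Prob(\tau\le T)\le2^{2-m}+NTe^{-2m}\le5NT\,2^{-m}$.

Suppose the meta-policy is context-blind. Then the null run is independent of
$\omega$. A fixed point lies in $B$ only if $\omega$ belongs to a certain
spherical cap of angular radius $\pi/6$, whose measure is at most
$\sin^{m-1}(\pi/6)=2^{1-m}$. A union bound over the $T$ iterates and the $NT$
actions gives $\Prob(\tau\le T)\le(N+1)T\,2^{1-m}\le4NT\,2^{-m}$. \qed
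\end{proof}

\end{document}
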